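# Broken Adaptive Ridge Regression Has the Oracle Property under Heavy Right Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The censored broken adaptive ridge (CBAR) estimator applies iteratively reweighted ridge regression to Leurgans' synthetic responses. Sun, Liu, Chen and Li proved its oracle property for light censoring, identically distributed errors and $o(\sqrt n)$ covariates. We remove the light censoring conditions and allow heteroscedastic errors. However thin the right tail of the censoring distribution, provided that follow-up covers the response, CBAR selects the true model and tracks the oracle estimator at an explicit rate. Root-$n$ normality holds as soon as the synthetic response has finite variance, even with a number of covariates proportional to $n$. Under a nondegeneracy condition, finite variance is also necessary. For exponential tails we determine exactly which penalties give the oracle property, and we give a data-driven penalty that achieves it. After screening, CBAR is selection consistent whenever $\log p=o(n)$, and under exponential tails it attains the minimax signal threshold.

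## 1 Introduction

Selecting variables with an $L_0$ penalty requires a combinatorial search. Broken adaptive ridge (BAR) regression replaces the search by a sequence of ridge regressions, each weighted by the inverse squared coefficients of the previous one (Frommlet and Nuel, 2016; Dai et al., 2018). Dai et al. (2018) proved an oracle property for the limit in the linear model. Versions for the Cox model followed (Kawaguchi et al., 2020; Zhao et al., 2020).

Sun et al. (2020) brought BAR to the accelerated failure time (AFT) model through the synthetic responses of Leurgans (1987). Their Theorem 1 states that the resulting CBAR estimator is selection consistent and root-$n$ normal when $p_n=o(\sqrt n)$ and the penalty is $\lambda_n=o(\sqrt n)$. It inherits the tail conditions of Zhou (1992). These include a bounded mean residual life, several integrability conditions, and the requirement that the censoring survival function dominate a power $S<1$ of the survival function of the response. The last requirement fails whenever the response and the censoring time are normal and the latter has the smaller variance. This is the case in the simulations of Sun et al. (2020).

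In this paper we prove an oracle theorem for the same estimator without these conditions. Censoring enters through a single explicit rate $\rho_n$, which tends to zero however heavy the censoring is. The theorem gives root-$n$ normality under one condition, which we show cannot be weakened. Beyond that condition the tuning must change: under sufficiently heavy censoring, every penalty $\lambda_n=o(\sqrt n)$ selects a wrong model with probability tending to one. The main tool is a finite-sample moment inequality for vector sums of synthetic responses, with estimated Kaplan–Meier weights and no truncation.

Several other lines of work are related. The synthetic data theory of Zhou (1992), Lai et al. (1995) and Zhuang et al. (2025) concerns root-$n$ limits in fixed dimension. Cubadda et al. (2026) give high-dimensional error bounds for BAR in uncensored autoregressions. Lee et al. (2024) combine BAR with Buckley–James imputation, and Cai et al. (2009) penalize a rank criterion. These last two approaches rely on errors that are independent of the covariates, whereas we assume only a linear conditional mean. Our proofs use the redistribution of mass of Efron (1967), a martingale bound of Gill (1980), and conditioning on the complete data as in Bang and Tsiatis (2000). The final contraction step for the iteration follows Dai et al. (2018).

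Section 2 states the results, Section 3 works out an example, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 CBAR regression under heavy censoring

### 2.1 Notations and preliminaries

#### 2.1.1 Model and data

For each $n$, let $(x_i,Y_i,C_i)$, $i=1,\dots,n$, be i.i.d., with $x_i\in\mathbb R^{p_n}$ and
$$Y_i=\mu+x_i^\top\beta_0+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0.\tag{1}$$
The law of $\varepsilon_i$ may depend on $x_i$. The censoring time $C_i$ is independent of $(x_i,Y_i)$ and has distribution function $H$. One observes $x_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$. Atoms and ties are allowed.

Write $\beta_0=(\beta_{01}^\top,0^\top)^\top$, where $\beta_{01}$ has $q\ge1$ nonzero entries, and let $a_0=\min_{j\le q}|\beta_{0j}|$. Let $z_i$ consist of the first $q$ entries of $x_i$, and let $\Sigma_1=\operatorname{Var}(z_i)$. The matrix $X$ has rows $(x_i-\bar x)^\top$, and $X_1$ consists of its first $q$ columns. Put $\Sigma_n=X^\top X/n$ and $\Sigma_{n1}=X_1^\top X_1/n$.

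We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_r$ for the $\ell_r$ norm, and $\alpha^{-1}$ for the coordinatewise reciprocal of a vector. The relation $a_n\ll b_n$ means $a_n/b_n\to0$, in probability if the ratio is random. We set $0\cdot\infty=0$.

#### 2.1.2 The CBAR estimator

Let $\hat H$ be the Kaplan–Meier estimator of $H$, with failures leaving the risk set before tied censorings. Define
$$Y_i^*=\int_{-\infty}^{\infty}\{W_i(s)-I(s<0)\}\,ds,\qquad W_i(s)=\frac{I(T_i>s)}{1-\hat H(s)},$$
where $W_i(s)=0$ for $s\ge T_i$. These are the responses of Sun et al. (2020) up to a common constant, which has no effect because $X$ is centered.

For $\xi_n,\lambda_n>0$ and $D(\beta)=\operatorname{diag}(\beta_j^{-2})$, let
$$\hat\beta^{(0)}=(X^\top X+\xi_nI)^{-1}X^\top Y^*,\qquad \hat\beta^{(k+1)}=g(\hat\beta^{(k)}),\qquad g(\beta)=\{X^\top X+\lambda_nD(\beta)\}^{-1}X^\top Y^*.$$
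The formula $g(\beta)=\Gamma(\Gamma X^\top X\Gamma+\lambda_nI)^{-1}\Gamma X^\top Y^*$, with $\Gamma=\operatorname{diag}(\beta)$, extends $g$ continuously to vectors with zero entries. The CBAR estimator is $\hat\beta^*=\lim_k\hat\beta^{(k)}$. Its first $q$ entries form $\hat\beta_1^*$ and the others form $\hat\beta_2^*$. Throughout, $\xi_n$ is nonrandom.

The oracle estimator and the iteration map on the true model are
$$\hat\beta^{o}=(X_1^\top X_1)^{-1}X_1^\top Y^*,\qquad f(\alpha)=\{X_1^\top X_1+\lambda_nD(\alpha)\}^{-1}X_1^\top Y^*.$$

### 2.2 Large sample properties of CBAR

Let $F(s)=P(Y>s)$, and let $\omega(s)=H(s)/\{1-H(s)\}$ be the odds of censoring by time $s$. For a Borel set $J$ and $m>0$, define
$$\psi_J(m)^2=\int_J\!\int_J F(s\vee t)\min\Big\{F(s\wedge t),\frac{\omega(s\wedge t)}m\Big\}\,ds\,dt,\qquad \rho(m)^2=\frac1m+\psi_{\mathbb R}(m)^2.$$
Put $L_n=2+\log p_n$, $\rho_n=\rho(n)$ and $\bar\rho_n=\rho(n/L_n)$. Then $\rho_n\le\bar\rho_n\le L_n^{1/2}\rho_n$. Also put
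$$V=\iint F(s\vee t)\,\omega(s\wedge t)\,ds\,dt\in[0,\infty],$$
so that $m\rho(m)^2\le1+V$.

We work under three conditions.

- **(A1)** $\|x_i\|_\infty\le B$ and $E\varepsilon_i^2\le\sigma^2$, for constants $B$ and $\sigma$.
- **(A2)** For a constant $\kappa>1$, the eigenvalues of $\Sigma_n$ lie in $[1/\kappa,\kappa]$ with probability tending to 1.
- **(A3)** The number $q$ and the law of $(z_i,Y_i,C_i)$ do not depend on $n$. Moreover $E\{\min(C_i,0)^2\}<\infty$, and $H(s)<1$ whenever $F(s)>0$.

Conditions (A1) and (A2) correspond to assumptions of Sun et al. (2020). The moment condition in (A3) concerns only the left tail of the log censoring time. The last part of (A3) says that follow-up covers the response; without it the mean of $Y$ is not identified. Nothing is assumed about how fast $1-H$ decays.

Under (A1) and (A3),
$$\psi_{\mathbb R}(m)^2=2\int\min\{F(s),\omega(s)/m\}\,E(Y-s)_+\,ds\tag{2}$$
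is finite at $m=1$. Dominated convergence therefore gives $\rho(m)\to0$ as $m\to\infty$.

To interpret $V$, let $Y_i^H=T_i+\int_{-\infty}^{T_i}\omega(s)\,ds$ be the synthetic response computed with the true $H$. Then $E(Y_i^H\mid Y_i)=Y_i$ and $\operatorname{Var}(Y_i^H)=\operatorname{Var}(Y_i)+V$.

**Theorem 1 (Oracle property).** *Assume (A1)–(A3) and $\xi_n\ll n$. Let $\lambda_n$, which may depend on the data, satisfy*
$$n\bar\rho_n^{\,2}(1+p_n\rho_n^2)\ll\lambda_n\ll n.\tag{3}$$

*(i) With probability tending to 1, the limit $\hat\beta^*$ exists, $\hat\beta_2^*=0$, and $\hat\beta_1^*$ is the unique fixed point of $f$ within distance $a_0/4$ of $\beta_{01}$.*

*(ii) We have $\hat\beta^o-\beta_{01}=O_p(\rho_n)$ and*
$$\hat\beta_1^*-\hat\beta^o=-\frac{\lambda_n}{n}\{\Sigma_1^{-1}\beta_{01}^{-1}+o_p(1)\}.$$
*In particular, $\hat\beta_1^*=\hat\beta^o+o_p(\rho_n)$ if $\lambda_n\ll n\rho_n$.*

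*(iii) Suppose that $V<\infty$. Then (3) holds whenever $L_n\ll\lambda_n\ll n$. If $L_n\ll\lambda_n\ll\sqrt n$, both $\sqrt n(\hat\beta_1^*-\beta_{01})$ and $\sqrt n(\hat\beta^o-\beta_{01})$ converge in law to $N(0,\Sigma_1^{-1}\Omega\Sigma_1^{-1})$. Here, with $\tilde z=z-Ez$,*
$$\Omega=E(\varepsilon^2\tilde z\tilde z^\top)+\int_{\{F>0\}}F(t)\operatorname{Var}\{\tilde z(Y-t)\mid Y>t\}\,d\omega(t).$$

For bounded $p_n$, the range $n\rho_n^2\ll\lambda_n\ll n\rho_n$ is never empty. Parts (i) and (ii) thus apply to every censoring distribution allowed by (A3).

Part (iii) gives the conclusions of Theorem 1 of Sun et al. (2020) under weaker conditions on the right tail. Their conditions (C1) and (C2) give $E(Y-s)_+\le MF(s)$ and $1-H(s)\ge C^*F(s)^S$ in the right tail, with $S<1$. The first inequality forces $F$ to decay exponentially. The right tail then contributes at most a multiple of $\int F^{1-S}<\infty$ to $V$. The converse fails, as $F(t)\asymp t^{-4}$ and $1-H(t)\asymp t^{-1}$ show. Part (iii) also dispenses with $p_n\ll\sqrt n$, and with the requirement $p_n\ll\lambda_n$ used in their Lemma 1.

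### 2.3 Sharpness and the choice of penalty

For the converse results we require that the response does not determine any linear combination of the active covariates.

- **(A4)** The smallest eigenvalue of $\operatorname{Var}(z\mid Y)$ is almost surely at least a positive constant.

**Theorem 2 (Necessity of finite variance).** *Assume (A1)–(A4). There exist nonrandom tuning sequences for which CBAR is selection consistent and $\sqrt n(\hat\beta_1^*-\beta_{01})=O_p(1)$ if and only if $V<\infty$.*

Next we consider tails for which the rate is explicit.

- **(A5)** For some $\theta>0$, $F(t)\asymp e^{-t}$ and $1-H(t)\asymp e^{-\theta t}$ on $t\ge0$.

The conditions of Sun et al. (2020) force $\theta<1$. Under (A5), formula (2) gives $\rho(m)^2\asymp m^{-1}+\int_0^\infty e^{-s}\min(e^{-s},e^{\theta s}/m)\,ds$. Hence, as $m\to\infty$,
$$\rho(m)\asymp r_\theta(m):=\begin{cases}m^{-1/2},&\theta<1,\\ (m^{-1}\log m)^{1/2},&\theta=1,\\ m^{-1/(1+\theta)},&\theta>1.\end{cases}$$

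We call CBAR *oracle equivalent* if it is selection consistent and, for every nonzero $c\in\mathbb R^q$,
$$\frac{c^\top(\hat\beta_1^*-\beta_{01})}{c^\top(\hat\beta^o-\beta_{01})}\to1\quad\text{in probability}.$$

**Theorem 3 (Exact rate and penalty range).** *Assume (A1)–(A5) and $\xi_n\ll n$.*

*(i) For every $c\ne0$, $\rho_n/|c^\top(\hat\beta^o-\beta_{01})|=O_p(1)$. Hence CBAR is oracle equivalent if (3) holds and $\lambda_n\ll n\rho_n$.*

*(ii) Let $\hat\rho_n^2=n^{-2}\sum_i(Y_i^*-\bar Y^*)^2$. If $p_n\rho_n^3(\log n)^2\to0$, then CBAR is oracle equivalent with the penalty*
$$\hat\lambda_n=n\hat\rho_n^2(1+p_n\hat\rho_n^2)(\log n)^2.$$

*(iii) Suppose that $p_n=p>q$ and the law of $(x,Y)$ are fixed, and that the last covariate is independent of the vector formed by $Y$ and the other covariates. For nonrandom $\lambda_n$, CBAR is oracle equivalent if and only if*
$$n\rho_n^2\ll\lambda_n\ll n\rho_n.$$
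*If $\lambda_n\ll n\rho_n^2$, the probability of selecting the true model tends to 0.*

The penalty in (ii) does not use $\theta$. For $\theta<2$, its dimension condition holds for all $p_n<n$. For $\theta\ge3$, part (iii) shows that every penalty $\lambda_n=o(\sqrt n)$ fails.

### 2.4 Ultrahigh dimensional covariates

When $p_n\ge n$, condition (A2) fails and we screen first. Let $\tilde\beta$ minimize $\|Y^*-X\beta\|^2/(2n)+\nu_n\|\beta\|_1$. Run CBAR on the columns in $\hat{\mathcal M}=\{j:|\tilde\beta_j|>\nu_n\}$, and set the other coefficients to zero. We call the result the Lasso-CBAR estimator. In this subsection $q$, $\beta_0$, $F$ and $H$ may depend on $n$.

- **(A6)** For a constant $\kappa>1$, the following hold with probability tending to 1. First, $v^\top\Sigma_nv\ge\|v\|^2/\kappa$ whenever $\sum_{j>q}|v_j|\le3\sum_{j\le q}|v_j|$. Second, all principal submatrices of $\Sigma_n$ of order at most $(1+9\kappa^2)q$ have eigenvalues in $[1/\kappa,\kappa]$.

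By Hoeffding's inequality, (A6) holds under (A1) if $q^2L_n\ll n$ and the eigenvalues of $\operatorname{Var}(x)$ are bounded away from zero and infinity.

**Theorem 4 (Oracle property of Lasso-CBAR).** *Assume (A1), (A6) and*
$$\bar\rho_n\ll\nu_n\ll\frac{a_0}{\sqrt q},\qquad \bar\rho_n^{\,2}+q\rho_n^2\ll\frac{\lambda_n}n\ll\frac{a_0^2}q,\qquad \frac{\xi_n\|\beta_0\|}n\ll a_0.$$
*With probability tending to 1, the Lasso-CBAR estimator exists and has the support and signs of $\beta_0$. Moreover, $\|\hat\beta_1^*-\hat\beta^o\|=O_p\{\sqrt q\lambda_n/(na_0)\}$ and $\|\hat\beta^o-\beta_{01}\|=O_p(\sqrt q\rho_n)$.*

Under (A3), suitable tuning sequences exist whenever $\log p_n=o(n)$, however heavy the censoring. If also $V<\infty$ and $L_n\ll\lambda_n\ll\sqrt n$, the normal limit of Theorem 1(iii) holds. The two-step theorem of Sun et al. (2020), which uses a different screening method, requires $\log p_n=O(n^d)$ with $d<1/3$.

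For bounded $q$, Theorem 4 needs only $a_0\gg\bar\rho_n$. This order cannot be improved in general. Let $\mathcal P_\theta(a)$ be the set of models (1) in which:

- $x$ is uniform on $\{-1,1\}^{p_n}$ and $C$ is exponential with rate $\theta$;
- $Y\ge0$ and $e^{-t}/2\le P(Y>t\mid x)\le2e^{-t}$ for $t\ge0$;
- $\beta_0$ has one nonzero entry, in an unknown position, of modulus at least $a$.

**Theorem 5 (Minimax signal threshold).** *Fix $\theta>0$, and let $p_n\ge4$ and $L_n\ll n$. If $a_n\gg r_\theta(n/L_n)$, suitably tuned Lasso-CBAR is selection consistent uniformly over $\mathcal P_\theta(a_n)$. There is also a constant $c_\theta>0$ such that, for large $n$ and $a_n\le c_\theta r_\theta(n/L_n)$, every selection procedure errs with probability at least $1/4$ under some member of $\mathcal P_\theta(a_n)$.*

## 3 An example

Consider the log-logistic AFT model, in which $\varepsilon$ is standard logistic and independent of $x$. Let $C$ be logistic with scale $1/\theta$ and any location. Then (A5) holds. The logistic log-density is 1-Lipschitz, so the law of $z$ given $Y$ has density at least $e^{-2B\|\beta_0\|_1}$ with respect to the law of $z$. This gives (A4). Table 1 lists the conclusions of Theorem 3. They depend on the tail of $C$ and not on the overall censoring rate, which can be arbitrarily small.

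**Table 1.** Error and admissible penalties in the setting of Theorem 3(iii).

| Censoring | Exact order of the error | Oracle equivalence holds if and only if |
|---|---|---|
| $\theta<1$ | $n^{-1/2}$ | $1\ll\lambda_n\ll n^{1/2}$ |
| $\theta=1$ | $(n^{-1}\log n)^{1/2}$ | $\log n\ll\lambda_n\ll(n\log n)^{1/2}$ |
| $\theta>1$ | $n^{-1/(1+\theta)}$ | $n^{(\theta-1)/(\theta+1)}\ll\lambda_n\ll n^{\theta/(\theta+1)}$ |

## 4 Discussion

We have shown that heavy censoring changes the rate of CBAR and the penalty it needs, but does not prevent it from selecting the true model and tracking the oracle estimator.

Three limitations remain. First, we do not know whether the factor $1+p_n\rho_n^2$ in (3) is necessary. It is bounded when $V<\infty$, and screening removes it. Second, when $V=\infty$ we prove that $\rho_n$ is the exact order of the error only under (A4) and (A5); otherwise it is an upper bound. Third, Theorem 5 concerns the mean regression model (1). If the errors are known to be independent of the covariates, rank or Buckley–James methods can exploit this and may converge faster.

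## Appendix: Proofs of the theorems

We begin with notation and five lemmas. Let $\varepsilon_i^*=Y_i^*-\mu-x_i^\top\beta_0$ and $u=X^\top\varepsilon^*/n$, and let $u_{(1)}$ consist of the first $q$ entries of $u$. Abbreviate $b=\hat\beta^o$ and $\ell=\lambda_n/n$. Then
$$X^\top Y^*/n=\Sigma_n\beta_0+u,\qquad b-\beta_{01}=\Sigma_{n1}^{-1}u_{(1)},\qquad \varepsilon_i^*=\varepsilon_i+\int\{W_i(s)-I(Y_i>s)\}\,ds.$$

We use two published inequalities.

**(F1)** (Dümbgen et al., 2010.) For $2\le r<\infty$,
$$\|x+y\|_r^2\le\|x\|_r^2+y^\top\nabla\|x\|_r^2+(r-1)\|y\|_r^2.$$
Consequently, a square-integrable martingale $M$ that equals the sum of its finitely many jumps satisfies $E\|M_\infty\|_r^2\le(r-1)E\sum\|\Delta M\|_r^2$.

**(F2)** (Esseen, 1968.) Let $Z_i$ be independent, with independent copies $Z_i'$. There is a universal constant $C_0$ such that, for $t>0$,
$$\sup_yP\Big(\Big|\sum_iZ_i-y\Big|\le t\Big)\le C_0\Big[\sum_iE\min\{(Z_i-Z_i')^2/t^2,1\}\Big]^{-1/2}.$$

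**A representation of the weights.** Let $\mathcal D$ denote the complete data $(x_i,Y_i)_{i\le n}$. Put $\Lambda=-\log(1-H)$ and $Q(h)=\inf\{s:\Lambda(s)\ge h\}$, so that $Q(h)\le s$ if and only if $h\le\Lambda(s)$. We may take $C_i=Q(E_i)$, where the $E_i$ are i.i.d. standard exponential and independent of $\mathcal D$. Martingales are indexed by $h\ge0$, in the filtration generated by $\mathcal D$ and the processes $I(E_i\le h)$.

Define
$$\mathcal R(h)=\{i:E_i\ge h,\ Y_i>Q(h)\},\qquad R(s)=\#\{i:T_i>s\},\qquad N(s)=\#\{i:Y_i>s\}.$$
Say that subject $i$ *rings* at time $E_i$ if $i\in\mathcal R(E_i)$. Each member of $\mathcal R(h)$ rings at rate 1. In Lemmas 1–3, $k$ denotes the current size $|\mathcal R(h)|$. Let $\Pi(h)$ be the product of the factors $1-1/k$ over all rings up to time $h$.

Suppose that $l$ subjects are censored at time $t$, out of the $m$ subjects with $Y_j>t$ and $C_j\ge t$. They ring with $k=m,m-1,\dots,m-l+1$, so their factors multiply to $1-l/m$. Therefore
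$$1-\hat H(s)=\Pi(\Lambda(s)).\tag{4}$$

Give each subject the weight $w_i(0)=1$. When a subject rings with $k\ge2$, transfer its weight in equal parts to the other members of $\mathcal R(h)$. When it rings with $k=1$, let it keep its weight. Weights change in no other way. Just before $h$, all members of $\mathcal R(h)$ have the common weight $w(h)=1/\Pi(h-)$. Put
$$\tilde W_i(s)=w_i(\Lambda(s))\,I(Y_i>s).$$

**Lemma 1.**

*(a) Each $w_i$ is a martingale with values in $[0,n]$, and $E\{w(h)^2I(i\in\mathcal R(h))\mid\mathcal D\}\le2e^h$.*

*(b) We have $0\le W_i(s)\le\tilde W_i(s)$, and $W_i(s)=\tilde W_i(s)$ if $R(s)>0$.*

*(c) Assume (A3) and let $A\ge1$. With probability at least $1-1/A$, we have $|Y_i^*-Y_j^*|\ge|Y_i^H-Y_j^H|/A$ for all $i,j$.*

*Proof.* (a) The total weight is always $n$. If $i\in\mathcal R(h)$ and $k\ge2$, then $w_i$ loses $w$ at rate 1 and gains $w/(k-1)$ at rate $k-1$. So it is a martingale.

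Let $G(h)$ be the product of $(k+1)/(k-1)$ over the rings up to $h$ with $k\ge2$. Different rings have different values of $k$, and
$$\Big(\frac k{k-1}\Big)^2=\frac{k+1}{k-1}\cdot\frac{k^2}{k^2-1},\qquad\prod_{k\ge2}\frac{k^2}{k^2-1}=2.$$
Hence $w(h)^2\le2G(h-)$ while $\mathcal R(h)$ is nonempty.

Consider $G(h)I(E_i>h)$ on the interval where $Q(h)<Y_i$. It drops to zero at rate 1. If $k\ge2$, it also grows by the fraction $2/(k-1)$ at rate $k-1$. Its drift is thus at most its current value, and its conditional mean is at most $e^h$.

(b) If $Y_i\le s$, both sides vanish. If $T_i>s$, both equal $1/\Pi(\Lambda(s))$ by (4). If $C_i\le s<Y_i$, then $W_i(s)=0$ and subject $i$ has rung by time $\Lambda(s)$. Any $j$ with $T_j>s$ belonged to $\mathcal R(E_i)$. So $R(s)>0$ implies that subject $i$ gave up its weight.

(c) Stop $e^h\Pi(h)$ when $\mathcal R(h)$ becomes empty. Before that time, $\Pi$ loses the fraction $1/k$ at rate $k$, so the stopped process is a nonnegative local martingale starting at 1. It stays below $A$ with probability at least $1-1/A$; this is the bound of Gill (1980). On this event, (4) gives $1-\hat H(s)\le A\{1-H(s)\}$ for $s<\max_iT_i$. Now use $Y_i^*-Y_j^*=\int_{T_j}^{T_i}ds/\{1-\hat H(s)\}$ and the same formula for $Y^H$. ∎

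**Lemma 2.** *Assume (A1). Let $2\le r<\infty$, and let $a_1,\dots,a_n$ be vectors that depend only on the covariates and satisfy $\|a_i\|_r\le1$. For every Borel set $J$,*
$$E\Big\|\frac1n\sum_ia_i\int_J\{W_i(s)-I(Y_i>s)\}\,ds\Big\|_r\le9\,\psi_J(n/r).\tag{5}$$
*Consequently $E\|n^{-1}\sum_ia_i\varepsilon_i^*\|_r\le(9+\sigma)\rho(n/r)$, and*
$$\|u\|_\infty=O_p(\bar\rho_n),\qquad\|u\|=O_p(\sqrt{p_n}\,\rho_n),\qquad\|u_{(1)}\|=O_p(\sqrt q\,\rho_n).\tag{6}$$

*Proof.* We first treat the modified weights $\tilde W_i$. Let $\pi$ be a point mass or a restriction of Lebesgue measure for which the right side of (8) below is finite. Put $\phi_i(h)=\pi\{s:Q(h)\le s<Y_i\}$. By Fubini's theorem,
$$M:=\sum_ia_i\int\{\tilde W_i(s)-I(Y_i>s)\}\,\pi(ds)=\sum_ia_i\int_0^\infty\phi_i(h)\,dw_i(h).$$
This is the terminal value of a martingale that equals the sum of its jumps. When $i$ rings with $k\ge2$, the jump is
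$$w\Big\{\frac1{k-1}\sum_{j\in\mathcal R\setminus\{i\}}a_j\phi_j-a_i\phi_i\Big\}.\tag{7}$$
Its squared norm is at most $2w^2\{\phi_i^2+(k-1)^{-1}\sum_{j\in\mathcal R\setminus\{i\}}\phi_j^2\}$. Summing over $i\in\mathcal R$ gives $4w^2\sum_{j\in\mathcal R}\phi_j^2$. We have $\int_0^{\Lambda(s)}e^h\,dh=\omega(s)$, so (F1) and Lemma 1(a) yield
$$E(\|M\|_r^2\mid\mathcal D)\le8(r-1)\sum_j\int_0^\infty\phi_j(h)^2e^h\,dh=8(r-1)\iint N(s\vee t)\,\omega(s\wedge t)\,\pi(ds)\,\pi(dt).\tag{8}$$

Next we compare $\tilde W_i$ with $W_i$. Fix $s$ with $\omega(s)<\infty$ and $N(s)\ge1$. Given $\mathcal D$, the count $R(s)$ is binomial with parameters $N(s)$ and $1-H(s)$. Chebyshev's inequality gives $P\{R(s)=0\mid\mathcal D\}\le\omega(s)/N(s)$. By (8) with a point mass, $\sum_i\tilde W_i(s)$ has conditional variance at most $8N(s)\omega(s)$, and its conditional mean is $N(s)$. By Lemma 1(b) and the Cauchy–Schwarz inequality,
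$$E\Big[\sum_i\{\tilde W_i(s)-W_i(s)\}\Bigm|\mathcal D\Big]=E\Big[I\{R(s)=0\}\sum_i\tilde W_i(s)\Bigm|\mathcal D\Big]\le(1+\sqrt8)\,\omega(s)\le4\omega(s).\tag{9}$$
This bound is trivial when $N(s)=0$.

Now let $m=n/r$, and assume $\psi=\psi_J(m)<\infty$. Split $J$ into $J_1=\{s\in J:\omega(s)/m<F(s)\}$ and $J_2=J\setminus J_1$. The definition of $\psi$ gives
$$\frac1m\int_{J_1}\!\int_{J_1}F(s\vee t)\,\omega(s\wedge t)\,ds\,dt\le\psi^2,\qquad\frac1m\int_{J_1}\omega\le\psi,\qquad\int_{J_2}F\le\psi.$$
(For the last two, square the integral.) On $J_1$, the sum formed with $\tilde W_i$ contributes at most $\sqrt8\,\psi$ to (5), by (8). Replacing $\tilde W_i$ by $W_i$ there costs at most $4\psi$, by (9). The set $J_2$ contributes at most $2\psi$, because $E\{W_i(s)\mid\mathcal D\}\le I(Y_i>s)$. This proves (5).

Applying (F1) given the covariates, we get $E\|n^{-1}\sum a_i\varepsilon_i\|_r\le\sigma(r/n)^{1/2}\le\sigma\rho(n/r)$. This gives the second claim. For (6), take $a_i$ proportional to $x_i-\bar x$ or $z_i-\bar z$, with $r=L_n$ or $r=2$. Then use $\|v\|_\infty\le\|v\|_{L_n}\le e\|v\|_\infty$ on $\mathbb R^{p_n}$ and $\rho(n/2)\le\sqrt2\rho_n$. ∎

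**Lemma 3.** *Assume (A1), (A3) and $V<\infty$. Let $a_i=a(x_i)$ be bounded scalars with mean zero, such that the law of $(a_i,z_i,Y_i)$ does not depend on $n$. Then $n^{-1/2}\sum_i(a_i-\bar a)\varepsilon_i^*$ is asymptotically normal with mean zero and variance*
$$E(a^2\varepsilon^2)+\int_{\{F>0\}}F(t)\operatorname{Var}\{a(Y-t)\mid Y>t\}\,d\omega(t).$$

*Proof.* Lemma 2 gives $n^{-1/2}\sum\varepsilon_i^*=O_p(1)$, so we may drop $\bar a$.

Fix $J=[s_0,s_1]$ with $F(s_1)>0$, and let $h_1=\Lambda(s_1)<\infty$. Let $M$ be as in Lemma 2, with $\pi$ Lebesgue measure on $J$. For some $c>0$, the event $R(s_1)\ge cn$ has probability tending to 1. On it, $W_i=\tilde W_i$ on $J$, and $k\ge cn$ and $w(h)\le1/c$ for $h\le h_1$. So all possible jumps of $M/\sqrt n$ are uniformly $O(n^{-1/2})$.

On the same event and for $h\le h_1$, the sum of $1/k$ over the rings up to $h$ has compensator $h$. Its martingale part has predictable variation $O(1/n)$, and the sum of $1/k^2$ is $O(1/n)$. Hence $w(h)\to e^h$ in probability.

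By (7), the predictable variation of $M/\sqrt n$ is
$$\int_0^{h_1}w^2\Big(\frac k{k-1}\Big)^2\,\frac1n\sum_{i\in\mathcal R(h)}\Big(a_i\phi_i-\frac1k\sum_{j\in\mathcal R(h)}a_j\phi_j\Big)^2dh.$$
By the law of large numbers and bounded convergence, it tends in probability to
$$v_J=\int_0^{h_1}e^hF(Q(h))\operatorname{Var}\{a_1\phi_1(h)\mid Y_1>Q(h)\}\,dh.$$
Apply the martingale central limit theorem (Rebolledo, 1980) given $\mathcal D$, along subsequences. It shows that the conditional characteristic function of $M/\sqrt n$ tends in probability to that of $N(0,v_J)$. Since $\sum a_i\varepsilon_i$ is $\mathcal D$-measurable,
$$n^{-1/2}\Big(\sum_ia_i\varepsilon_i+M\Big)\to N\{0,E(a^2\varepsilon^2)+v_J\}\quad\text{in law}.$$

Finally let $J$ increase to $\{F>0\}$. By (5), the omitted part of $n^{-1/2}\sum a_i\varepsilon_i^*$ has mean absolute value at most
$$9\sqrt2\,\sup|a|\,\Big\{\int_{J^c}\!\int_{J^c}F(s\vee t)\,\omega(s\wedge t)\,ds\,dt\Big\}^{1/2}.$$
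This bound does not depend on $n$, and it tends to zero because $V<\infty$. The integrand of $v_J$ is dominated by $\sup a^2\cdot e^hE(Y-Q(h))_+^2$, whose integral is $V\sup a^2$. The image of $e^h\,dh$ under $Q$ is $d\omega$. So $v_J$ tends to the integral in the statement, and the lemma follows. ∎

The next lemma is deterministic. Write $\beta=(\alpha,\gamma)$ with $\alpha\in\mathbb R^q$. Let $v=X^\top(Y^*-X_1b)/n$, whose first $q$ entries vanish. Put $\eta=\|v\|_\infty$ and $b_*=\min_j|b_j|$.

**Lemma 4.** *Let the eigenvalues of $\Sigma_n$ lie in $[1/\kappa,\kappa]$. There is $c>0$, depending only on $\kappa$, with the following property. Suppose that*
$$\eta\le c\sqrt\ell,\qquad\sqrt{q\ell}\le cb_*,\qquad\eta\|\gamma^{(0)}\|\le cb_*\sqrt\ell,\qquad\|\alpha^{(0)}-b\|_\infty\le b_*/2.$$
*Then the iterates of $g$ from $(\alpha^{(0)},\gamma^{(0)})$ converge to $(\alpha^\circ,0)$. Here $\alpha^\circ$ is the unique fixed point of $f$ in $\mathcal B=\{\alpha:\|\alpha-b\|\le b_*/2\}$, and $\|\alpha^\circ-b\|\le e_0:=4\kappa^2\ell\sqrt q/b_*$.*

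*Proof.* Let $\bar b=(b,0)$ and $D=D(\beta)$, first for $\beta$ without zero entries. With $y=(I+\ell D)^{-1}(v-\ell D\bar b)$,
$$g(\beta)-\bar b=(\Sigma_n+\ell D)^{-1}(v-\ell D\bar b)=y+(\Sigma_n+\ell D)^{-1}(I-\Sigma_n)y.$$
The norm of the right side is at most $\{1+\kappa(\kappa-1)\}\|y\|\le\kappa^2\|y\|$.

For $j>q$,
$$|y_j|=\frac{|v_j|\beta_j^2}{\beta_j^2+\ell}\le\min\Big\{|v_j|,\frac{\eta|\beta_j|}{2\sqrt\ell}\Big\}.$$
For $j\le q$, if $|\beta_j-b_j|\le b_*/2$, then $|y_j|=\ell|b_j|/(\beta_j^2+\ell)\le4\ell/b_*$. By continuity, every $\beta$ with $\|\alpha-b\|_\infty\le b_*/2$ therefore satisfies
$$\|g(\beta)-\bar b\|\le\kappa^2\min\Big\{\|v\|,\frac{\eta\|\gamma\|}{2\sqrt\ell}\Big\}+e_0.\tag{10}$$

Note that $e_0\le4\kappa^2c\sqrt\ell\le4\kappa^2c^2b_*$. Put $\Delta_k=\|\beta^{(k)}-\bar b\|$. For small $c$, inequality (10) gives $\Delta_1\le b_*/2$. By induction, $\Delta_{k+1}\le\Delta_k/2+e_0\le b_*/2$ for $k\ge1$. So $\Delta_k\le3e_0$ for all large $k$.

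The normal equations read
$$\ell\beta_j^{(k+1)}=(\beta_j^{(k)})^2\{v-\Sigma_n(\beta^{(k+1)}-\bar b)\}_j.$$
For large $k$ and small $c$, they give
$$\|\gamma^{(k+1)}\|\le\frac{3e_0(\eta+3\kappa e_0)}\ell\,\|\gamma^{(k)}\|\le\tfrac12\|\gamma^{(k)}\|.$$
Hence $\gamma^{(k)}\to0$.

Since $g(\alpha,0)=(f(\alpha),0)$, inequality (10) shows that $\|f(\alpha)-b\|\le e_0$ on $\mathcal B$. For $\alpha,\alpha'\in\mathcal B$,
$$f(\alpha)-f(\alpha')=\ell\{\Sigma_{n1}+\ell D(\alpha)\}^{-1}\{D(\alpha')-D(\alpha)\}f(\alpha').$$
Here $|\alpha_j^{-2}-\alpha_j'^{-2}|\le16|b_j|^{-3}|\alpha_j-\alpha_j'|$ and $|f_j(\alpha')|\le3|b_j|/2$. So $f$ maps $\mathcal B$ into itself with Lipschitz constant at most $24\kappa\ell/b_*^2\le1/2$, and it has a unique fixed point $\alpha^\circ$ there.

The first $q$ normal equations give $\|\alpha^{(k+1)}-f(\alpha^{(k)})\|\le\kappa^2\|\gamma^{(k+1)}\|$. Thus, for $k\ge1$,
$$\|\alpha^{(k+1)}-\alpha^\circ\|\le\tfrac12\|\alpha^{(k)}-\alpha^\circ\|+\kappa^2\|\gamma^{(k+1)}\|,$$
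and $\alpha^{(k)}\to\alpha^\circ$. ∎

We record two related facts. Since $v=u-\Sigma_n(\bar b-\beta_0)$, the eigenvalue bounds give
$$\|b-\beta_{01}\|\le\kappa\|u_{(1)}\|,\qquad\eta\le\|u\|_\infty+\kappa^2\|u_{(1)}\|.\tag{11}$$
Also, any limit of the iteration is a fixed point of $g$. If its support is $\{1,\dots,q\}$, then
$$\hat\beta_1^*-b=-\ell\,\Sigma_{n1}^{-1}(\hat\beta_1^*)^{-1}.\tag{12}$$

For the lower bounds, put $d_i=(Y_i^*-\bar Y^*)/n$, so that $X^\top Y^*/n=\sum_id_ix_i$. Define
$$S_n(t)=\sum_i\min(d_i^2/t^2,1),\qquad\Psi_n(t)=nE\min\{(Y_1^H-Y_2^H)^2/(nt)^2,1\}.$$

**Lemma 5.** *Assume (A1) and (A3).*

*(a) For $A\ge1$ and $n\ge2$, $P\{S_n(t)\ge\Psi_n(t)/(24A^2)\}\ge1-1/A-12/\Psi_n(t)$.*

*(b) Let $U_i=U(x_i)$ be uniformly bounded, with $\operatorname{Var}(U_i\mid Y_i)$ at least a positive constant. If $\Psi_n(t_n)\to\infty$, then $\sup_yP(|\sum_id_iU_i-y|\le t_n)\to0$.*

*(c) Under (A5), let $\chi=\min(2,1+1/\theta)>1$. There is $c>0$ such that $\liminf_n\Psi_n(\delta\rho_n)\ge c\delta^{-\chi}$ for every $\delta>0$. In particular, $\Psi_n(t_n)\to\infty$ if $t_n\ll\rho_n$.*

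*Proof.* (a) Form $\lfloor n/2\rfloor$ disjoint pairs $(i,j)$. Let $S'$ be the sum over these pairs of $\min\{(Y_i^H-Y_j^H)^2/(nt)^2,1\}$. On the event of Lemma 1(c), $\max(|d_i|,|d_j|)\ge|Y_i^H-Y_j^H|/(2An)$, so $S_n(t)\ge S'/(4A^2)$. We have $ES'\ge\Psi_n(t)/3$ and $\operatorname{Var}S'\le ES'$. Chebyshev's inequality gives $P(S'<ES'/2)\le12/\Psi_n(t)$.

(b) By (a), $S_n(t_n)\to\infty$ in probability. Given all the pairs $(Y_i,C_i)$, the $d_i$ are constants and the $U_i$ are independent. Let $U_i'$ be conditionally independent copies, with $|U_i-U_i'|\le K$ for a constant $K\ge1$. Then
$$\min\{d_i^2(U_i-U_i')^2/t^2,1\}\ge K^{-2}(U_i-U_i')^2\min(d_i^2/t^2,1).$$
By (F2), the conditional probability is at most a constant times $S_n(t_n)^{-1/2}$, uniformly in $y$. Bounded convergence finishes the proof.

(c) If $\theta<1$, then $\rho_n\asymp n^{-1/2}$ and $\Psi_n(\delta/\sqrt n)\to2\operatorname{Var}(Y^H)/\delta^2$, where $\operatorname{Var}(Y^H)>0$.

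Let $\theta\ge1$. We have $Y^H\asymp e^{\theta T}$ for large $T$, and $P(T>t)\asymp e^{-(1+\theta)t}$. So $P(|Y_1^H-Y_2^H|>y)\ge c'y^{-\chi}$ for large $y$. For $\theta>1$, use $\Psi_n(t)\ge nP(|Y_1^H-Y_2^H|>nt)$ and $n\rho_n\asymp n^{1/\chi}$. For $\theta=1$, integrating the tail gives $E\min\{(Y_1^H-Y_2^H)^2,y^2\}\ge c'\log y$ for large $y$. Take $y=\delta n\rho_n\asymp\delta(n\log n)^{1/2}$. ∎

**Proof of Theorem 1.** We check the hypotheses of Lemma 4 on the event in (A2). By (6) and (11), $b-\beta_{01}=O_p(\rho_n)$ and $\eta=O_p(\bar\rho_n)$. In particular $b_*\to a_0$ in probability.

Put $G_n=\{\Sigma_n+(\xi_n/n)I\}^{-1}$. Then
$$\hat\beta^{(0)}-\beta_0=G_nu-(\xi_n/n)G_n\beta_0,\tag{13}$$
so $\|\gamma^{(0)}\|=O_p(1+\sqrt{p_n}\rho_n)$. By (3), the first three hypotheses hold with probability tending to 1.

For the fourth, it suffices to show that $(G_nu)_j=o_p(1)$ for each $j\le q$. This needs an argument, since $\|u\|$ may be large. Write $(G_nu)_j=n^{-1}\sum_ia_i\varepsilon_i^*$, where $a_i=\{G_n(x_i-\bar x)\}_j$ on the event in (A2) and $a_i=0$ otherwise. Then $n^{-1}\sum a_i^2\le\kappa$.

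Fix $K>0$. By Lemma 2, the terms with $|a_i|\le K$ contribute $O_p(K\rho_n)=o_p(1)$. The other indices form a set $\mathcal I$ of size at most $\kappa n/K^2$.

For $s<Y_i$, the weight $W_i(s)$ is zero with conditional probability $H(s)$ and is otherwise at least 1. Its conditional mean is at most 1. Hence $E\{|W_i(s)-1|\mid\mathcal D\}\le2H(s)$, and
$$E(|\varepsilon_i^*|\mid\mathcal D)\le\zeta_i:=|\varepsilon_i|+2\int_{-\infty}^{Y_i}H(s)\,ds.$$
The integral is at most $|Y_i|+E|\min(C_i,0)|$. So the $\zeta_i$ have a fixed law with finite second moment. By the Cauchy–Schwarz inequality,
$$E\,\frac1n\sum_{i\in\mathcal I}|a_i\varepsilon_i^*|\le\Big(\kappa\,E\,\frac1n\sum_{i\in\mathcal I}\zeta_i^2\Big)^{1/2}\le\kappa^{1/2}\Big[\frac\kappa K+E\{\zeta_1^2I(\zeta_1^2>K)\}\Big]^{1/2}.$$
This tends to zero as $K\to\infty$, uniformly in $n$.

Lemma 4 therefore applies with probability tending to 1, and $e_0=o_p(1)$. The ball of radius $a_0/4$ about $\beta_{01}$ contains $\alpha^\circ$ and lies in $\mathcal B$ with probability tending to 1. This proves (i). Part (ii) follows from (12).

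If $V<\infty$, then $n\bar\rho_n^{\,2}\le(1+V)L_n$. Also $p_n\rho_n^2\le1+V$, because (A2) forces $p_n<n$. This gives the first claim of (iii). Lemma 3 with $a=c^\top\tilde z$ and the Cramér–Wold device give $\sqrt n\,u_{(1)}\to N(0,\Omega)$ in law. Slutsky's theorem and (ii) complete the proof. ∎

**Proof of Theorem 2.** Sufficiency is Theorem 1(iii).

We have $b=\Sigma_{n1}^{-1}\sum_id_iz_i=O_p(1)$ and $\Sigma_{n1}-\Sigma_1=O_p(n^{-1/2})$. So for $c\ne0$,
$$c^\top b=\sum_id_iU_i+O_p(n^{-1/2}),\qquad U_i=c^\top\Sigma_1^{-1}z_i.\tag{14}$$
By (A4), Lemma 5(b) applies to these $U_i$.

Suppose that CBAR is selection consistent and root-$n$ consistent. Since $b\to\beta_{01}$ in probability, (12) forces $\ell\to0$. It then gives
$$b=\beta_{01}+\ell\,\Sigma_1^{-1}\beta_{01}^{-1}+O_p(n^{-1/2}).$$
So $\sum_id_iU_i$ is within $O_p(n^{-1/2})$ of a nonrandom sequence.

If $V=\infty$, then $E(Y_1^H-Y_2^H)^2=\infty$. For every $K>0$,
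$$\Psi_n(K/\sqrt n)=E\min\{(Y_1^H-Y_2^H)^2/K^2,\,n\}\to\infty.$$
This contradicts Lemma 5(b). ∎

**Proof of Theorem 3.** (i) Let $\theta\ge1$, so that $n^{-1/2}\ll\rho_n$. By (14) and Lemma 5, $P\{|c^\top(b-\beta_{01})|\le t_n\}\to0$ whenever $n^{-1/2}\ll t_n\ll\rho_n$. The same then holds for all $t_n\ll\rho_n$, which is the claim.

For $\theta<1$, use Theorem 1(iii). The limiting variance is at least $E\{\varepsilon^2(c^\top\Sigma_1^{-1}\tilde z)^2\}$. This is positive by (A4), because $Y$ is unbounded above and $\varepsilon\ge1$ when $Y$ is large.

In both cases, oracle equivalence follows from Theorem 1(ii).

(ii) Apply (5) with $r=2$ and $a_i$ the $i$th unit vector of $\mathbb R^n$. This gives $\|Y^*-Y\|/n=O_p(\rho_n)$, where $Y=(Y_1,\dots,Y_n)^\top$. Since $\|Y\|/n=O_p(n^{-1/2})$, we get $\hat\rho_n=O_p(\rho_n)$.

Conversely, $\hat\rho_n^2\ge t^2S_n(t)$ for all $t$. Parts (a) and (c) of Lemma 5 give $\rho_n=O_p(\hat\rho_n)$.

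Thus $\hat\lambda_n$ has the exact order $n\rho_n^2(1+p_n\rho_n^2)(\log n)^2$ in probability. We have $\bar\rho_n^{\,2}\le(2+\log n)\rho_n^2$ and $(\rho_n+p_n\rho_n^3)(\log n)^2\to0$. So $\hat\lambda_n$ satisfies the conditions of (i).

(iii) Sufficiency follows from (i). Conversely, oracle equivalence gives $\hat\beta_1^*-b=o_p(\rho_n)$, and (12) then gives $\ell\ll\rho_n$. It remains to study selection when $\ell=O(\rho_n^2)$, possibly along a subsequence.

We first show that
$$\rho_n/|u_p|=O_p(1),\qquad\liminf_nP(|u_p|\ge K\rho_n)>0\quad\text{for every }K.\tag{15}$$
For $\theta<1$, Lemma 3 shows that $\sqrt n\,u_p$ has a normal limit with variance at least $\operatorname{Var}(x_{1p})E\varepsilon^2>0$. This gives (15).

For $\theta\ge1$, put $U_i=x_{ip}-Ex_{ip}$. Independence gives $(\Sigma_n)_{pj}=O_p(n^{-1/2})$ for $j<p$, so $u_p=\sum_id_iU_i+o_p(\rho_n)$. The first claim of (15) follows from Lemma 5.

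For the second, fix a small $\delta>0$. By Lemma 5(a) with $A=2$ and Lemma 5(c), there is an integer $m\asymp\delta^{-\chi}$ such that $P\{S_n(\delta\rho_n)\ge2m\}\ge1/4$ for large $n$. On that event the indices can be split greedily into $m$ blocks, each with $\sum d_i^2\ge\delta^2\rho_n^2$.

Condition on the $d_i$, which are independent of the $U_i$. The block sums $Z=\sum d_iU_i$ are independent and centered, and $EZ^4$ is at most a constant times $(EZ^2)^2$. Hölder's inequality gives $EZ_+=E|Z|/2\ge(EZ^2)^{3/2}/\{2(EZ^4)^{1/2}\}$. The Paley–Zygmund inequality then gives $P(Z\ge c\delta\rho_n)\ge c$, where $c>0$ depends only on the law of $U_1$. Hence
$$P\Big(\sum_id_iU_i\ge cm\delta\rho_n\Big)\ge c^m/4.$$
Since $\chi>1$, the product $m\delta$ is arbitrarily large for small $\delta$. This proves (15).

We now follow the last coordinate of the iteration. Since $p$ is fixed and $\ell\to0$, equations (13) and (10) give $\sup_k\|\hat\beta^{(k)}-\beta_0\|=o_p(1)$ by induction. The $p$th normal equation is
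$$\{(\Sigma_n)_{pp}+\tau_k\}\hat\beta_p^{(k)}=u_p-\sum_{j<p}(\Sigma_n)_{pj}(\hat\beta_j^{(k)}-\beta_{0j}),$$
where $\tau_0=\xi_n/n$ and $\tau_k=\ell/(\hat\beta_p^{(k-1)})^2$. The right side equals $u_p+o_p(n^{-1/2})$ uniformly in $k$. By (15), with probability tending to 1 its modulus is at least $|u_p|/2$ for all $k$.

Suppose also that $u_p^2\ge16\kappa\ell$. Then $\tau_k\le\kappa$ implies $|\hat\beta_p^{(k)}|\ge|u_p|/(4\kappa)$, which in turn implies $\tau_{k+1}\le\kappa$. Since $\tau_0\le\kappa$ for large $n$, the last coordinate stays away from zero.

Selection therefore fails with probability at least $P(u_p^2\ge16\kappa\ell)-o(1)$. By (15), this is bounded away from zero if $\ell=O(\rho_n^2)$, and it tends to 1 if $\ell\ll\rho_n^2$. ∎

**Proof of Theorem 4.** By (6), $\|u\|_\infty\le\nu_n/2$ with probability tending to 1. Put $\Delta=\tilde\beta-\beta_0$. As in Bickel et al. (2009), comparing the Lasso objective at $\tilde\beta$ and $\beta_0$ gives
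$$\Delta^\top\Sigma_n\Delta\le3\nu_n\sum_{j\le q}|\Delta_j|-\nu_n\sum_{j>q}|\Delta_j|.$$
By (A6), $\|\Delta\|\le3\kappa\sqrt q\,\nu_n\ll a_0$. So $\hat{\mathcal M}$ contains $\{1,\dots,q\}$ and at most $9\kappa^2q$ other indices. Its Gram matrix thus has eigenvalues in $[1/\kappa,\kappa]$.

Relations (11) and (13) are algebraic, so they hold on the selected columns. With (6), they give
$$\|b-\beta_{01}\|=O_p(\sqrt q\rho_n)=o_p(a_0),\qquad\eta=O_p(\bar\rho_n+\sqrt q\rho_n)=o_p(\sqrt\ell),$$
$$\|\hat\beta^{(0)}-\beta_0\|\le\kappa|\hat{\mathcal M}|^{1/2}\|u\|_\infty+\kappa\xi_n\|\beta_0\|/n=o_p(a_0).$$
Also $q\ell\ll a_0^2$. All hypotheses of Lemma 4 hold with probability tending to 1, and the theorem follows. ∎

**Proof of Theorem 5.** Put $m=n/L_n$. Along any sequence of models in $\mathcal P_\theta(a_n)$, conditions (A1) and (A6) hold and $\bar\rho_n\asymp r_\theta(m)$. Theorem 4 applies with $\nu_n^2=\lambda_n/n=a_nr_\theta(m)$ and $\xi_n=1$. This proves the first claim.

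For the second, let
$$\tau=\frac{\log m}{1+\theta},\qquad s_m^2=\frac1m\int_0^\tau e^{(\theta-1)t}\,dt,\qquad\varphi(t)=\frac{c_0e^{\theta t}}{ms_m}\,I(0\le t\le\tau).$$
Then $s_m\asymp r_\theta(m)$. For large $n$ we have $\tau\ge1$, so $s_m^2\ge e^{-|\theta-1|}e^{-2\tau}$. Hence $\sup\varphi=c_0e^{-\tau}/s_m\le c_0e^{|\theta-1|/2}$, and $\int\varphi\le\sup\varphi/\theta$. Choose $c_0\in(0,1/5]$, depending only on $\theta$, so that $\varphi\le1/2$ and $\int\varphi\le\log2$.

Under $P_j$, let $Y$ have conditional hazard $1+x_{(j)}\varphi(t)$ on $t\ge0$, where $x_{(j)}$ is the $j$th covariate. Under $P_0$, let it have hazard 1. Since $x_{(j)}=\pm1$, the conditional mean under $P_j$ is affine in $x_{(j)}$. Its slope has modulus
$$\int_0^\infty e^{-t}\sinh\Big(\int_0^t\varphi\Big)dt\ge\int_0^\infty e^{-t}\varphi(t)\,dt=c_0s_m.$$
So $P_1,\dots,P_{p_n}$ belong to $\mathcal P_\theta(c_0s_m)$ and have distinct active covariates.

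Write $y=x_{(j)}\varphi(t)$. The Kullback–Leibler divergence of $P_j$ from $P_0$, for the observed sample, is
$$nE\int_0^\infty P_j(T>t\mid x)\{(1+y)\log(1+y)-y\}\,dt\le2n\int_0^\infty e^{-(1+\theta)t}\varphi(t)^2\,dt=2c_0^2L_n\le\tfrac14\log p_n.$$
By Fano's inequality, the average error probability of any procedure over $P_1,\dots,P_{p_n}$ is at least
$$1-\frac{\frac14\log p_n+\log2}{\log p_n}\ge\frac14.\qquad∎$$
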